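# Sharp Error Bounds for Inexact and Randomized Tensor Decompositions in the Tucker Format

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HOSVD and STHOSVD compress a $d$-mode tensor to a prescribed multilinear rank with squared error at most $d$ times the optimum. For large tensors, each SVD is replaced by a cheaper approximation, and existing analyses charge for this in every mode. With Gaussian sketches, rank $r$ and oversampling $p$, Minster, Saibaba and Kilmer obtained the factor $d+dc$, where $c=r/(p-1)$. We improve their theorem in two directions without enlarging the output rank. First, we allow any low-rank solver whose excess error is at most $\epsilon$ times the best squared error at rank $2r$. The resulting factors are $d+\epsilon$ for STHOSVD and $\max\{d+\epsilon,1+d\epsilon\}$ for HOSVD, and both are optimal for $d\ge3$. This covers sparse and structured sketches. It also gives a deterministic algorithm with factor exactly $d$ at the asymptotic cost of the randomized one. Second, for Gaussian sketches and every $p\ge2$, we bound the entire error distribution in the increasing convex order. In expectation this gives the same factors with $\epsilon=c$, and for STHOSVD it gives deviations independent of $d$. Explicit tensors attain the factor $1+dc$ in the limit and come within an additive constant of at most one of $d+c$.

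## 1. Introduction

Simulation output, image collections and relational data often take the form of arrays with several indices. The Tucker format compresses such an array into a small core and one factor matrix per mode. The standard ways to compute it are the higher order SVD (HOSVD) [6] and its sequentially truncated version (STHOSVD) [21]. Both spend most of their time on SVDs of large unfoldings.

Substituting the randomized SVD [13] gives the algorithms R-HOSVD and R-STHOSVD [3, 16, 23]. The main result of Minster, Saibaba and Kilmer [16, Theorems 3.1 and 3.2] concerns Gaussian sketches, target rank $(r_1,\dots,r_d)$ and oversampling $p\ge2$. It states that both algorithms satisfy

$$\mathbb E\|\mathcal X-\widehat{\mathcal X}\|_F\le\Big(d+\sum_{j=1}^d\frac{r_j}{p-1}\Big)^{1/2}\|\mathcal X-\widehat{\mathcal X}_{\rm opt}\|_F.\tag{1.1}$$

The proof adds up a worst-case estimate for each mode. We show that these worst cases compete with one another. An inexact step can lose accuracy only by discarding part of the optimal residual $\mathcal X-\widehat{\mathcal X}_{\rm opt}$, and each part of that residual can be discarded only once.

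**Contributions and Contents.** Section 2 fixes notation. Section 3 turns the preceding observation into error bounds for arbitrary solvers. We apply them to general random matrices and to a deterministic algorithm for which the sum in (1.1) disappears. Section 4 treats the algorithms of [16] under their original hypotheses and bounds the expectation of every increasing convex function of the squared error. Section 5 gives lower bounds.

For equal ranks $r$ and $c=r/(p-1)$, the worst-case ratio of the expected squared error to the optimal squared error is bounded as follows.

| Algorithm | Bound from [16] | Upper bound here | Lower bound here |
|---|---|---|---|
| R-HOSVD, $p\le r+1$ | $d+dc$ | $1+dc$ | $1+dc$ |
| R-HOSVD, $p\ge r+1$ | $d+dc$ | $d+c$ | $d+c-\nu$ |
| R-STHOSVD | $d+dc$ | $d+c$ | $d+c-\nu$ |

Here $\nu\le1$ for $r\ge2$, and $\nu$ decays exponentially in $d$ for $r\ge4$.

**Related Work.** Later analyses cover Kronecker sketches [15], Khatri–Rao sketches [19] and randomized preconditioning [4]; see also the surveys [7, 18]. These analyses also combine separate estimates for the modes, and we know of no published improvement of the constant in (1.1). Fahrbach and Ghadiri [9] proved that the factor $d$ is tight for exact SVDs. Song, Woodruff and Zhong [20] and Mahankali, Woodruff and Zhang [14] obtain $(1+\epsilon)$-approximations in several tensor formats, but they enlarge the rank or use time exponential in it. For matrices, sharp expectation bounds are due to Witten and Candès [22] and to Epperly and Webber [8].

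Several of our ingredients have precedents. The assumption on general sketches is the subspace injection property of Camaño, Epperly, Meyer and Tropp [2]. Splitting a matrix at twice the target rank also occurs in [5]. Our test tensors combine the near ties of [9] with the two-level spectra of [8, 22].

## 2. Background

This section collects the identities used in the analysis.

### 2.1. Notation and preliminaries

Throughout, $d\ge2$, $\|\cdot\|$ is the Frobenius or Euclidean norm, and projectors are orthogonal. We write $t_+=\max\{t,0\}$. The mode-$j$ unfolding of $\mathcal X\in\mathbb R^{I_1\times\dots\times I_d}$ is $X_{(j)}$, and $\times_j$ is the mode-$j$ product. For a matrix $M$, let

$$\tau_k(M)=\sum_{i>k}\sigma_i^2(M)=\min_{\operatorname{rank}B\le k}\|M-B\|^2 .$$

If $B=B_1+B_2$ and $V$ is a projector with $B_1V=B_1$, then

$$\|B\|^2=\|BV\|^2+\|B_2(I-V)\|^2\le\|BV\|^2+\|B_2\|^2.\tag{2.1}$$

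### 2.2. HOSVD/STHOSVD

A *solver* takes a matrix and a rank $r$ and returns a matrix with $r$ orthonormal columns. We number the modes in the order in which they are processed. Given $A_1,\dots,A_{j-1}$, put

$$Z_j=I\otimes\dots\otimes I\otimes A_{j-1}\otimes\dots\otimes A_1,$$

with $d-j$ identity factors. This matrix has orthonormal columns, and $X_{(j)}Z_j$ is the mode-$j$ unfolding of the partial core $\mathcal X\times_1A_1^\top\cdots\times_{j-1}A_{j-1}^\top$.

**Algorithm 2.1 (Inexact HOSVD and STHOSVD).**

1. For $j=1,\dots,d$, apply a solver with rank $r_j$ to $M_j$, where $M_j=X_{(j)}$ for HOSVD and $M_j=X_{(j)}Z_j$ for STHOSVD. Call the result $A_j$, and let $P_j=A_jA_j^\top$.
2. Return $\widehat{\mathcal X}=\mathcal X\times_1P_1\cdots\times_dP_d$ in Tucker form.

The Pythagorean theorem gives [21, Theorem 5.1]

$$\|\mathcal X-\widehat{\mathcal X}\|^2=\sum_{j=1}^dL_j,\qquad L_j=\|(I-P_j)X_{(j)}Z_j\|^2.\tag{2.2}$$

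We measure the inexactness of step $j$ by its *excess*

$$x_j=\|(I-P_j)M_j\|^2-\tau_{r_j}(M_j)\ge0 .$$

### 2.3. Best Approximation

Let $\mathcal T=\widehat{\mathcal X}_{\rm opt}$ be a best approximation of multilinear rank at most $(r_1,\dots,r_d)$, which exists by [12, Theorem 10.8]. Put

$$\mathcal E=\mathcal X-\mathcal T,\qquad \mathrm{opt}=\|\mathcal E\|,\qquad\Delta_j^2=\tau_{r_j}(X_{(j)}).$$

Then $\tau_{r_j}(M_j)\le\Delta_j^2\le\mathrm{opt}^2\le\sum_i\Delta_i^2$. The last inequality follows from (2.2) for the exact HOSVD.

The part of $\mathcal E$ discarded at step $j$ has squared norm $w_j=\|(I-P_j)E_{(j)}Z_j\|^2$. By the Pythagorean theorem again,

$$\|E_{(j)}Z_j\|^2=\mathrm{opt}^2-\sum_{i<j}w_i,\qquad\sum_{j=1}^dw_j\le\mathrm{opt}^2.\tag{2.3}$$

### 2.4. Randomized SVD

Let $M\in\mathbb R^{m\times n}$ and $\Omega\in\mathbb R^{n\times\ell}$, with $r\le\ell\le m$. The solver RandSVD computes a thin QR factorization of $M\Omega$. Let $\Pi$ be the projector onto the range of its orthonormal factor. The solver returns $r$ leading left singular vectors of $\Pi M$, chosen in the range of $\Pi$.

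Write $P$ for the projector onto these vectors and $R=(I-\Pi)M$. Then

$$\|(\Pi-P)M\|^2=\tau_r(\Pi M).\tag{2.4}$$

Let $V$ project onto $\min\{r,n\}$ leading right singular vectors of $M$. Since $\tau_r(\Pi M)\le\|\Pi M(I-V)\|^2$, we obtain the standard estimate (cf. [1])

$$\|(I-P)M\|^2\le\|RV\|^2+\|R(I-V)\|^2+\|\Pi M(I-V)\|^2=\|RV\|^2+\tau_r(M).\tag{2.5}$$

R-HOSVD and R-STHOSVD are Algorithm 2.1 with RandSVD and independent standard Gaussian matrices $\Omega_j$ having $r_j+p\le I_j$ columns.

## 3. Inexact HOSVD/STHOSVD

In this section the solvers are arbitrary. They may be deterministic or random, and they need not be independent across modes.

### 3.1. Error Analysis

We assume that there are numbers $\epsilon_j\ge0$ and success events $S_j$ such that

$$\mathbb E\,[x_j\mathbf 1_{S_j}]\le\epsilon_j\,\mathbb E\,\tau_{2r_j}(M_j),\qquad j=1,\dots,d.\tag{3.1}$$

Put $S=\bigcap_jS_j$. For a deterministic solver, or for a single run of a random one, the expectations and indicators can be dropped from both the assumption and the conclusions.

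If $\mathrm{opt}=0$, then (3.1) forces the error to vanish almost surely on $S$. In the proofs we therefore scale so that $\mathrm{opt}=1$.

**Theorem 3.1 (Inexact HOSVD).** *Under (3.1), the HOSVD form of Algorithm 2.1 satisfies*

$$\mathbb E\big[\|\mathcal X-\widehat{\mathcal X}\|^2\mathbf 1_S\big]\le K(\epsilon_1,\dots,\epsilon_d)\,\mathrm{opt}^2,$$

*where*

$$K(\epsilon_1,\dots,\epsilon_d)=\sum_{j=1}^d\max\{1,\epsilon_j\}+\max_j\min\{1,\epsilon_j\}.$$

*Proof.* Fix $j$. Let $B=(I-P_j)X_{(j)}$ and $a_j=\tau_{2r_j}(X_{(j)})\le1$. We have

$$L_j\le\|B\|^2=\Delta_j^2+x_j\le1+x_j .$$

For a second estimate, let $W_j$ project onto the row space of $T_{(j)}Z_j$, and set

$$V_j=Z_jW_jZ_j^\top.\tag{3.2}$$

This is a projector of rank at most $r_j$. The matrix $X_{(j)}-B(I-V_j)=P_jX_{(j)}+BV_j$ has rank at most $2r_j$, so $\|B(I-V_j)\|^2\ge a_j$. Applying (2.1) to $BZ_j=(I-P_j)T_{(j)}Z_j+(I-P_j)E_{(j)}Z_j$ gives

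$$L_j\le\|BV_j\|^2+w_j\le1+x_j-a_j+w_j.$$

Together, the two estimates say that $L_j\le x_j+(1-a_j+u_j)$, where $u_j=\min\{a_j,w_j\}$. The term in parentheses is nonnegative. Hence (2.2) and (3.1) yield

$$\mathbb E\big[\|\mathcal X-\widehat{\mathcal X}\|^2\mathbf 1_S\big]\le\mathbb E\sum_j\big(1+(\epsilon_j-1)a_j+u_j\big).$$

For $0\le u\le a\le1$, maximizing over $a\in[u,1]$ shows that

$$1+(\epsilon-1)a+u\le\max\{1,\epsilon\}+\min\{1,\epsilon\}\,u.\tag{3.3}$$

Finally, $\sum_ju_j\le1$ by (2.3). ∎

With sequential truncation, a discarded part of $\mathcal E$ is also hidden from all later solvers. This gives a stronger bound.

**Theorem 3.2 (Inexact STHOSVD).** *Under (3.1), the STHOSVD form of Algorithm 2.1 satisfies*

$$\mathbb E\big[\|\mathcal X-\widehat{\mathcal X}\|^2\mathbf 1_S\big]\le\max_j\,(j+\epsilon_j)\ \mathrm{opt}^2$$

*and*

$$\mathbb E\Big[\Big(\|\mathcal X-\widehat{\mathcal X}\|^2-\sum_j\Delta_j^2\Big)_+\mathbf 1_S\Big]\le\big(\max_j\epsilon_j\big)\,\mathrm{opt}^2 .$$

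*Proof.* Consider any quantities $0\le a_j\le w_j$, and let $a_{d+1}=1-\sum_{j\le d}a_j\ge0$. Since $T_{(j)}Z_j$ has rank at most $r_j$, (2.3) gives

$$L_j-x_j=\tau_{r_j}(M_j)\le\|E_{(j)}Z_j\|^2\le\sum_{i=j}^{d+1}a_i .$$

Summing over $j$, we obtain

$$\|\mathcal X-\widehat{\mathcal X}\|^2\le\sum_{j=1}^d(ja_j+x_j)+d\,a_{d+1}.\tag{3.4}$$

Using $\tau_{r_j}(M_j)\le\Delta_j^2$ instead gives

$$\Big(\|\mathcal X-\widehat{\mathcal X}\|^2-\sum_j\Delta_j^2\Big)_+\le\sum_{j=1}^dx_j.\tag{3.5}$$

The choice $a_j=\tau_{2r_j}(M_j)$ is admissible, because

$$M_j-(I-P_j)E_{(j)}Z_j=T_{(j)}Z_j+P_jE_{(j)}Z_j$$

has rank at most $2r_j$. Multiply (3.4) and (3.5) by $\mathbf 1_S$, take expectations, and use $\mathbb E[x_j\mathbf 1_S]\le\epsilon_j\mathbb Ea_j$. Both claims follow because $\mathbb Ea_1,\dots,\mathbb Ea_{d+1}$ are nonnegative and sum to one. ∎

When every $\epsilon_j$ equals $\epsilon$, the two factors are $\max\{d+\epsilon,1+d\epsilon\}$ and $d+\epsilon$. Adding separate estimates for the modes would give $d+d\epsilon$ in both cases.

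### 3.2. General random matrices

We now verify (3.1) for non-Gaussian sketches, an extension raised in [16].

**Corollary 3.3.** *Run Algorithm 2.1 with RandSVD and independent random matrices $\Omega_j$ having $\ell_j$ columns and $\mathbb E\,\Omega_j\Omega_j^\top=I$. Let $\alpha>0$. Suppose that every fixed $U$ with at most $2r_j$ orthonormal columns satisfies*

$$\mathbb P\{U^\top\Omega_j\Omega_j^\top U\succeq\alpha I\}\ge1-\delta/d .$$

*Then Theorems 3.1 and 3.2 hold with $\mathbb P(S)\ge1-\delta$ and $\epsilon_j=1/\alpha$.*

*If, in addition, the rows of $\Omega_j$ are independent, centered unit vectors with covariance $I/\ell_j$, they also hold with $\epsilon_j=2r_j/(\alpha^2\ell_j)$.*

*Proof.* Condition on the earlier sketches and drop the index $j$. Let $U$ contain $\min\{2r,n\}$ leading right singular vectors of $M$. Put $H=M(I-UU^\top)$, so that $\|H\|^2=\tau_{2r}(M)$.

Take $U^\top\Omega\Omega^\top U\succeq\alpha I$ as the success event. On this event,

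$$M\Omega(U^\top\Omega)^\dagger=MU+H\Omega(U^\top\Omega)^\dagger .$$

The left side is annihilated by $I-\Pi$. Thus (2.5) gives

$$x\le\|RU\|^2\le\|H\Omega(U^\top\Omega)^\dagger\|^2\le\min\big\{\alpha^{-1}\|H\Omega\|^2,\ \alpha^{-2}\|H\Omega\Omega^\top U\|^2\big\}.$$

The first claim follows from $\mathbb E\|H\Omega\|^2=\|H\|^2$.

Under the additional assumption, the entries of $\Omega\Omega^\top$ above the diagonal are centered and uncorrelated with variance $1/\ell$, and the diagonal entries equal one. For orthogonal vectors $h$ and $u$, it follows that

$$\mathbb E(h^\top\Omega\Omega^\top u)^2=\frac1\ell\sum_{i<k}(h_iu_k+h_ku_i)^2=\frac1\ell\Big(\|h\|^2\|u\|^2-2\sum_ih_i^2u_i^2\Big).$$

Since $HU=0$, we may sum over the rows of $H$ and the columns of $U$. This gives $\mathbb E\|H\Omega\Omega^\top U\|^2\le2r\|H\|^2/\ell$. ∎

The additional assumption holds for scaled Rademacher and sparse sign matrices. Injectivity estimates for sparse, trigonometric and Khatri–Rao matrices can be found in [2]. Note that we require injectivity in dimension $2r_j$, whereas a separate analysis of each mode needs only dimension $r_j$.

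### 3.3. Computational Cost

Suppose $I_j=I$ and $r_j=r$, with $3r\le I$. As in [16], we count $O(mn\min\{m,n\})$ operations for an $m\times n$ SVD. The exact STHOSVD then costs $O(I^{d+1})$, and R-STHOSVD with $p=O(r)$ costs $O(rI^d)$. Theorem 3.2 lets us combine the factor of the former with the cost of the latter.

**Corollary 3.4.** *A deterministic algorithm using $O(rI^d)$ operations returns a tensor of multilinear rank at most $(r,\dots,r)$ with*

$$\|\mathcal X-\widehat{\mathcal X}\|\le\sqrt d\ \mathrm{opt}.$$

*Proof.* Given $M\in\mathbb R^{m\times n}$ and $\ell$, the Frequent Directions algorithm [10] deterministically computes, in $O(\ell mn)$ operations, a matrix $B\in\mathbb R^{m\times\ell}$ such that

$$0\preceq MM^\top-BB^\top\preceq\frac{\tau_k(M)}{\ell-k}\,\mathrm{Id}\qquad\text{for all }k<\ell .$$

Take $\ell=3r$ and $k=2r$. Let $P$ and $P_*$ project onto $r$ leading left singular vectors of $B$ and $M$, respectively. Then

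$$\|PM\|^2\ge\|PB\|^2\ge\|P_*B\|^2\ge\|P_*M\|^2-\tau_{2r}(M).$$

This solver therefore satisfies (3.1) with $\epsilon=1$.

Use it for the first $d-1$ steps of STHOSVD, and use an exact SVD for the last step. Then $\max_j(j+\epsilon_j)=d$. Step $j<d$ costs $O(r^jI^{d-j+1})$, including the update of the core, and the last step costs $O(r^{d-1}I^2)$. The total is $O(rI^d)$. ∎

## 4. Randomized HOSVD/STHOSVD

Corollary 3.3 needs at least $2r_j$ columns, while (1.1) allows as few as $r_j+2$. We now cover the full range for Gaussian sketches, and we control the distribution of the error as well as its mean.

Let $\Phi$ be the set of convex nondecreasing functions $[0,\infty)\to[0,\infty)$. Each $\psi\in\Phi$ has a representation

$$\psi(t)=\psi(0)+\int_{[0,\infty)}(t-\lambda)_+\,d\mu(\lambda)\tag{4.1}$$

with a nonnegative measure $\mu$. We write $\chi_r^2/\chi_{p+1}^2$ for a ratio of independent chi-squared variables. Its mean is $r/(p-1)$.

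### 4.1. The residual of a Gaussian sketch

The next lemma takes the place of (3.1). It compares the residual $R$ in $r$ prescribed directions with the same residual outside $r$ prescribed directions.

**Lemma 4.1.** *Let $M\in\mathbb R^{m\times n}$ be fixed, and let $\Omega$ be standard Gaussian with $\ell=r+p$ columns, where $p\ge2$. Let $V,V'$ be fixed projectors of rank at most $r$. Suppose the random variables $a,b$ satisfy*

$$0\le b\le\|RV\|^2,\qquad a\ge\|R(I-V')\|^2,\qquad\mathbb Ea<\infty .$$

*Then $b=0$ almost surely on $\{a=0\}$. Moreover, with $F\sim\chi_r^2/\chi_{p+1}^2$ and $0/0=0$,*

$$\mathbb E\,[a\,\psi(b/a)]\le\mathbb Ea\cdot\mathbb E\psi(F)\qquad\text{for all }\psi\in\Phi .$$

*Proof.* It suffices to show that

$$\mathbb E(b-\lambda a)_+\le\mathbb Ea\cdot\mathbb E(F-\lambda)_+\qquad\text{for all }\lambda\ge0.\tag{4.2}$$

Indeed, letting $\lambda\to\infty$ gives the first claim, and integrating against $\mu$ in (4.1) gives the second.

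If $\operatorname{rank}M\le\ell$, then $R=0$ almost surely and (4.2) is trivial. Assume $\operatorname{rank}M>\ell$, so that $\Pi$ almost surely projects onto the range of $M\Omega$. Define

$$h_1(y)=\big(\|Vy\|^2-\lambda\|(I-V')y\|^2\big)_+,\qquad h_2(y)=\|(I-V')y\|^2 .$$

Both functions are continuous, even, homogeneous of degree two, and bounded by $\|y\|^2$.

*Step 1: replace $R$ by a random vector.* Let $G\in\mathbb R^{m\times(\ell+1)}$ be an independent standard Gaussian matrix. Almost surely, $\Omega^\top M^\top G$ has a one-dimensional kernel. Choose a unit vector $\theta$ in it as a measurable function of that matrix, and put $y=M^\top G\theta$.

Given $\Omega$, the vector $\theta$ depends only on $\Pi G$ and satisfies $\Pi G\theta=0$. Since $(I-\Pi)G$ is conditionally independent of $\Pi G$, we have $\mathbb E[yy^\top\mid\Omega]=R^\top R$. Conditional Jensen's inequality therefore gives

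$$\mathbb E(b-\lambda a)_+\le\mathbb Eh_1(y),\qquad\mathbb Eh_2(y)\le\mathbb Ea.\tag{4.3}$$

*Step 2: condition on $G$ instead.* Almost surely $M^\top G=UC^{-1}$, where $U$ has $\ell+1$ orthonormal columns and $C$ is invertible. Given $G$, the matrix $\Omega^\top U$ is standard Gaussian. Its kernel is thus distributed as the span of a standard Gaussian vector $g\in\mathbb R^{\ell+1}$. Up to sign, $y$ is distributed as $Ug/\|Cg\|$, and so

$$\mathbb E[h_i(y)\mid G]=\mathbb E_g\frac{h_i(Ug)}{\|Cg\|^2},\qquad i=1,2.$$

*Step 3: remove the denominator.* Let $\Gamma\in\mathbb R^{2\times(\ell+1)}$ be another independent standard Gaussian matrix, and put $D=\Gamma C$. For $f\ge0$ and $t>0$, evaluate

$$t^{-1}\,\mathbb E_{\Gamma,g}\big[f(g)\exp(-\|Dg\|^2/(2t))\big]$$

in both orders of integration. The two Gaussian integrals give

$$\mathbb E_g\frac{f(g)}{t+\|Cg\|^2}=\mathbb E_\Gamma\Big[\det(tI+DD^\top)^{-1/2}\ \mathbb E_gf\big((I+D^\top D/t)^{-1/2}g\big)\Big].$$

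Let $\omega=\det(DD^\top)^{-1/2}$. Taking $f=1$ and $t\downarrow0$ shows that $\mathbb E_\Gamma\,\omega=\mathbb E_g\|Cg\|^{-2}$, which is finite because $\ell+1\ge3$.

As $t\downarrow0$, the contraction $(I+D^\top D/t)^{-1/2}$ tends to the projector onto $\ker D$. Take $f(g)=h_i(Ug)$, and use monotone convergence on the left and dominated convergence on the right. We obtain

$$\mathbb E[h_i(y)\mid G]=\mathbb E_\Gamma\big[\omega\ \mathbb E_zh_i(z)\big],\qquad i=1,2,\tag{4.4}$$

where $z$ is standard Gaussian on the subspace $\mathcal N=U\ker D$. This subspace has dimension $r+p-1$.

*Step 4: compare $h_1$ and $h_2$ on $\mathcal N$.* The projector $V$ vanishes on some $(p-1)$-dimensional subspace of $\mathcal N$. Hence $\|z\|^2=\xi+\eta$, where $\xi\sim\chi_r^2$ and $\eta\sim\chi_{p-1}^2$ are independent and $\|Vz\|^2\le\xi$. Define $\xi',\eta'$ in the same way from $V'$. Then $h_2(z)\ge\eta'$, so $\mathbb E_zh_2(z)\ge p-1$.

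Because $\xi+\eta=\xi'+\eta'$, we have

$$\|Vz\|^2-\lambda h_2(z)\le\xi-\lambda\eta'=\frac{\xi-\lambda\eta}{1+\lambda}+\frac{\lambda(\xi'-\lambda\eta')}{1+\lambda}.$$

Convexity of the positive part now gives

$$\mathbb E_zh_1(z)\le\mathbb E\big[\eta\,(\xi/\eta-\lambda)_+\big]=(p-1)\,\mathbb E(F-\lambda)_+ .$$

The equality holds because $t$ times the $\chi_{p-1}^2$ density equals $p-1$ times the $\chi_{p+1}^2$ density.

Thus $\mathbb E_zh_1(z)\le\mathbb E(F-\lambda)_+\,\mathbb E_zh_2(z)$ for every such subspace $\mathcal N$. Substituting in (4.4) and then in (4.3) proves (4.2). ∎

Step 1 is a form of the Schur complement property of Wishart matrices [17, Theorem 3.2.10]. Step 3 is a Gaussian version of the representation of ellipsoids as generalized intersection bodies; see [11].

### 4.2. Error Analysis

Let $p\ge2$ and $c_j=r_j/(p-1)$, and let $F_j\sim\chi_{r_j}^2/\chi_{p+1}^2$ be independent. If $\mathrm{opt}=0$, both algorithms are exact almost surely. We assume $\mathrm{opt}>0$ and again scale it to one in the proofs.

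**Theorem 4.2 (Randomized HOSVD).** *R-HOSVD satisfies*

$$\mathbb E\|\mathcal X-\widehat{\mathcal X}\|^2\le K(c_1,\dots,c_d)\,\mathrm{opt}^2 .$$

*If $p\le r_j+1$ for every $j$, then for all $\varphi\in\Phi$,*

$$\mathbb E\,\varphi\Big(\frac{\|\mathcal X-\widehat{\mathcal X}\|^2}{\mathrm{opt}^2}\Big)\le\mathbb E\,\varphi\Big(1+\sum_{j=1}^dF_j\Big).$$

*Proof.* Let $R_j=(I-\Pi_j)X_{(j)}$, take $V_j$ from (3.2), and define

$$a_j=\|(I-\Pi_j)E_{(j)}\|^2,\qquad u_j=\|(I-\Pi_j)E_{(j)}Z_j\|^2,\qquad b_j=\|R_jV_j\|^2 .$$

Then $u_j\le a_j\le1$. Also $u_j\le w_j$, so $\sum_ju_j\le1$.

By (2.1), $\|R_jZ_j\|^2\le b_j+u_j$. By (2.4),

$$\|(\Pi_j-P_j)X_{(j)}Z_j\|^2\le\tau_{r_j}(\Pi_jX_{(j)})\le\|\Pi_jE_{(j)}\|^2=1-a_j .$$

Adding these estimates gives $L_j\le Y_j+u_j$, where $Y_j=b_j+1-a_j$.

Condition on $\Omega_1,\dots,\Omega_{j-1}$, which fixes $V_j$. If $V'$ projects onto the row space of $T_{(j)}$, then $\|R_j(I-V')\|^2\le a_j$. Lemma 4.1 therefore applies to $(a_j,b_j)$. In particular, $\mathbb Eb_j\le c_j\mathbb Ea_j$, and (3.3) gives the first claim.

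For the second claim, write $\mathbb E_j$ for the conditional expectation just used. For $\psi\in\Phi$, convexity and Lemma 4.1 give

$$\mathbb E_j\psi(Y_j)\le\mathbb E_j\big[a_j\psi(b_j/a_j)+(1-a_j)\psi(1)\big]\le\mathbb E\psi(F_j).$$

Here we used $\psi(1)\le\psi(c_j)\le\mathbb E\psi(F_j)$, which holds because $c_j\ge1$.

By (4.1), it suffices to treat $\varphi(t)=(t-\lambda)_+$. Take the $F_j$ independent of the sketches, and start from $\|\mathcal X-\widehat{\mathcal X}\|^2\le1+\sum_jY_j$. For $j=d,\dots,1$ in turn, replace $Y_j$ by $F_j$ by applying the last display to

$$\psi(t)=\mathbb E_F\,\varphi\Big(1+\sum_{i<j}Y_i+t+\sum_{i>j}F_i\Big).$$

No replacement decreases the expectation, which proves the claim. ∎

For the sequential algorithm, the bound involves only one of the variables $F_j$.

**Theorem 4.3 (Randomized STHOSVD).** *For every $\varphi\in\Phi$, R-STHOSVD satisfies*

$$\mathbb E\,\varphi\Big(\frac{\|\mathcal X-\widehat{\mathcal X}\|^2}{\mathrm{opt}^2}\Big)\le\max_j\mathbb E\,\varphi(j+F_j)$$

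*and*

$$\mathbb E\,\varphi\bigg(\frac{\big(\|\mathcal X-\widehat{\mathcal X}\|^2-\sum_j\Delta_j^2\big)_+}{\mathrm{opt}^2}\bigg)\le\max_j\mathbb E\,\varphi(F_j).$$

*Proof.* Let $a_j=\|(I-\Pi_j)E_{(j)}Z_j\|^2\le w_j$ and $a_{d+1}=1-\sum_{j\le d}a_j$.

Condition on the earlier sketches. Let $V$ be the projector in (2.5) for $M_j$, and let $V'$ project onto the row space of $T_{(j)}Z_j$. With $R_j=(I-\Pi_j)M_j$, we have $x_j\le\|R_jV\|^2$ and $\|R_j(I-V')\|^2\le a_j$. Apply Lemma 4.1 and then remove the conditioning. This shows that $x_j=0$ almost surely on $\{a_j=0\}$, and that

$$\mathbb E\,[a_j\psi(x_j/a_j)]\le\mathbb Ea_j\cdot\mathbb E\psi(F_j)\qquad\text{for all }\psi\in\Phi.\tag{4.5}$$

The weights $a_1,\dots,a_{d+1}$ sum to one. By (3.4) and convexity,

$$\varphi\big(\|\mathcal X-\widehat{\mathcal X}\|^2\big)\le\sum_{j=1}^da_j\,\varphi(j+x_j/a_j)+a_{d+1}\varphi(d).$$

Take expectations and use (4.5) with $\psi(t)=\varphi(j+t)$. Since $\varphi(d)\le\mathbb E\varphi(d+F_d)$, the first claim follows.

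The second claim follows in the same way from (3.5) and

$$\varphi\Big(\sum_jx_j\Big)\le\sum_{j=1}^da_j\varphi(x_j/a_j)+a_{d+1}\varphi(0).\qquad∎$$

**Corollary 4.4.** *Let $c=\max_jr_j/(p-1)$. For every processing order, R-STHOSVD satisfies*

$$\mathbb E\|\mathcal X-\widehat{\mathcal X}\|\le\big(\mathbb E\|\mathcal X-\widehat{\mathcal X}\|^2\big)^{1/2}\le\Big(\sum_j\Delta_j^2+c\,\mathrm{opt}^2\Big)^{1/2}\le\sqrt{d+c}\ \mathrm{opt}.$$

*If $p\ge3$ and $0<\delta<1$, then with probability at least $1-\delta$,*

$$\|\mathcal X-\widehat{\mathcal X}\|^2\le\sum_j\Delta_j^2+e\,(1+c)\,\delta^{-2/(p-1)}\,\mathrm{opt}^2 .$$

*Proof.* For the expectation, take $\varphi(t)=t$ in the second bound of Theorem 4.3. For the tail, take $\varphi(t)=t^s$ with $s=(p-1)/2\ge1$. The chi-squared moment formula gives

$$\mathbb EF_j^s=\frac{\Gamma(r_j/2+s)}{\Gamma(r_j/2)\,\Gamma(s+1)}\le\frac{(r_j/2+s)^s}{(s/e)^s}\le\big(e(1+c)\big)^s .$$

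Markov's inequality completes the proof. ∎

Three consequences are worth recording. First, the deviation term does not depend on $d$, even logarithmically. Second, for equal ranks and $\epsilon\le1$, both algorithms reach the factor $d+\epsilon$ with $p=1+\lceil r/\epsilon\rceil$, whereas (1.1) asks for $p=1+\lceil dr/\epsilon\rceil$. Third, the gain for R-STHOSVD approaches a factor of $d$ when $r\gg dp$. For $d=5$, $r=100$ and $p=5$, the constant drops from $130$ to $30$.

## 5. Worst-case Tensors

We now show that little room for improvement remains. In this section all ranks equal $r\ge2$, and $c=r/(p-1)$.

### 5.1. Test Problems

Our tensors depend on an integer $N$ and a parameter $\gamma\to\infty$. Any two nonzero entries differ in at least two indices, so every unfolding has orthogonal rows. We pad with zeros to ensure $I_j\ge r+p$.

**1. Superdiagonal tensor.** The superdiagonal has $r$ entries equal to $\gamma$ and $N$ entries equal to $N^{-1/2}$. All other entries vanish.

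**2. Tensor with near ties.** Fix $m\in\{d-1,d\}$, $0<\beta<1$ and $1\le k<r$. Each mode $j<m$ has $r-k$ *large*, $k$ *decoy* and $k$ *spare* indices. Each mode $j\ge m$ has $r$ large and $N$ *small* indices. There are three types of nonzero entries.

- **(a)** There are $r$ entries equal to $\gamma$. They use only large indices, and together they use every large index.
- **(b)** There are $N$ entries equal to $N^{-1/2}$. They use each decoy index $N/k$ times and each small index once.
- **(c)** For each $j<m$ and each spare index of mode $j$, there is one entry equal to $\sqrt{\beta/k}$. It has that index in mode $j$ and large indices elsewhere.

We use two placements that meet the requirement on differing indices.

*For $m=d-1$,* take $k=1$ and any $N$. In the last two modes, give the $i$th entry of type (a) the large indices $(i,i)$, and give the $i$th entry of type (b) the small indices $(i,i)$. Give every entry of type (c) the large indices $(1,2)$ in those modes.

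*For $m=d\ge3$ and $r\ge3$,* take $k\le r-\lceil r^{1/(d-1)}\rceil$ and $N=k^{d-1}$. In the first $d-1$ modes, let type (b) run through all tuples of decoy indices. In those modes, let type (a) use $r$ distinct tuples of large indices, including all the constant tuples. For type (c) in mode $j$, choose $k$ distinct tuples of large indices in the other modes that do not occur in type (a). At least $(r-k)^{d-2}r-r\ge k$ such tuples are available.

In each test problem, deleting the $N$ entries of size $N^{-1/2}$ leaves multilinear rank at most $(r,\dots,r)$. Some unfolding has rank $r+N$. Hence $0<\mathrm{opt}\le1$.

### 5.2. Lower bounds

We first describe RandSVD on a matrix with a growing spectral gap, following the approach of [8, 22].

**Lemma 5.1.** *Suppose $MM^\top=\operatorname{diag}(D^2,N^{-1}I_N,0)$, where $D$ is an $r\times r$ diagonal matrix whose diagonal entries tend to infinity with $\gamma$. Let $P_0$ project onto the first $r$ coordinates. The outputs of Gaussian RandSVD can be coupled so that, almost surely,*

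$$P\to P_0,\qquad\|(I-P)P_0M\|^2\to\zeta,\qquad\|(I-P)M\|^2\to1+\zeta .$$

*Here $\mathbb E\zeta=(1-p/N)_+\,c$. If $N>p$, then $\mathbb E\zeta^{(p+1)/2}=\infty$.*

*Proof.* The law of $P$ depends only on $MM^\top$. We may therefore take the nonzero blocks of $M\Omega$ to be $DG_1$ and $N^{-1/2}G_2$, where $G_1\in\mathbb R^{r\times\ell}$ and $G_2\in\mathbb R^{N\times\ell}$ are standard Gaussian and do not depend on $\gamma$.

Let $J$ project onto the orthogonal complement of $G_2\ker G_1$. It has rank $(N-p)_+$. Put $W=N^{-1/2}JG_2G_1^\dagger$ and $Y=WD^{-1}$. Omitting the zero rows, the range of $M\Omega$ is the orthogonal sum of the ranges of $\begin{bmatrix}I\\Y\end{bmatrix}$ and $\begin{bmatrix}0\\I-J\end{bmatrix}$. Consequently,

$$\|(I-\Pi)P_0M\|^2=\operatorname{tr}\big(D[I-(I+Y^\top Y)^{-1}]D\big)=\operatorname{tr}\big(W^\top(I+YY^\top)^{-1}W\big)\to\zeta:=\|W\|^2 .$$

By (2.5),

$$\|(I-P)M\|^2=\|(I-P)P_0M\|^2+\|(I-P)(I-P_0)M\|^2\le1+\|(I-\Pi)P_0M\|^2 .$$

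The right side stays bounded, which forces $(I-P)P_0\to0$ and hence $P\to P_0$. The second summand then tends to $1$. The first summand is at least $\|(I-\Pi)P_0M\|^2$, so it tends to $\zeta$.

Given $G_1$, the matrices $J$ and $G_2G_1^\dagger$ are independent. Each column of $G_1^\dagger$ has squared norm distributed as $1/\chi_{p+1}^2$. For $N>p$, each of the $r$ columns of $W$ thus has squared norm distributed as $N^{-1}\chi_{N-p}^2/\chi_{p+1}^2$. For $N\le p$ we have $W=0$. The claims about moments follow. ∎

**Theorem 5.2.** *Fix $d,r,p\ge2$. Let $\kappa_H$ and $\kappa_S$ be the suprema of $\mathbb E\|\mathcal X-\widehat{\mathcal X}\|^2/\mathrm{opt}^2$ over $d$-mode tensors of all sizes, for R-HOSVD and R-STHOSVD respectively. Then*

$$\kappa_H\ge1+dc,\qquad\min\{\kappa_H,\kappa_S\}\ge d-1+c .$$

*If $d,r\ge3$ and $k=\min\{p,\ r-\lceil r^{1/(d-1)}\rceil\}$, then also*

$$\min\{\kappa_H,\kappa_S\}\ge d+\big(1-p/k^{d-1}\big)_+\,c .$$

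*For both algorithms, the moment of order $(p+1)/2$ of $\|\mathcal X-\widehat{\mathcal X}\|^2/\mathrm{opt}^2$ is unbounded over tensors.*

*Proof.* Apply R-HOSVD to the superdiagonal tensor. Lemma 5.1 holds in every mode, with limits $\zeta_1,\dots,\zeta_d$, and $L_1\to1+\zeta_1$.

For $j\ge2$, the matrix $(I-P_j)X_{(j)}$ stays bounded. Also, $Z_jZ_j^\top$ tends to a projector $\Lambda_j$ with $X_{(j)}\Lambda_j=P_0X_{(j)}$. Hence $L_j\to\zeta_j$. Fatou's lemma, followed by $N\to\infty$, gives $\kappa_H\ge1+dc$.

Now apply either algorithm to the tensor with near ties, with $k\le p$. For $j<m$, the matrix $M_j$ has rank at most $r+k\le r+p$, so RandSVD is exact almost surely. By induction on $j$, its rows are orthogonal. Their squared norms are at least $\gamma^2$ for large indices, $1/k$ for decoy indices and $\beta/k$ for spare indices. For large $\gamma$, step $j$ therefore deletes exactly the type (c) entries belonging to mode $j$, and $L_j=\beta$.

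In mode $m$, Lemma 5.1 gives $\|(I-P_m)M_m\|^2\to1+\zeta$. For R-STHOSVD, this quantity is $L_m$. For R-HOSVD, it exceeds $L_m$ only by the contribution of the type (c) entries. That contribution tends to zero, because these entries are fixed, they lie in the large rows, and $P_m\to P_0$. In both cases,

$$\liminf_{\gamma\to\infty}\|\mathcal X-\widehat{\mathcal X}\|^2\ge(m-1)\beta+1+\zeta .$$

Apply Fatou's lemma and let $\beta\uparrow1$. The placement with $m=d-1$ and $N\to\infty$ gives $d-1+c$. The placement with $m=d$ gives the third bound. Finally, taking $m=d-1$ and any $N>p$ proves the statement about moments. ∎

Thus $\kappa_H=1+dc$ whenever $p\le r+1$. For $p\le r$, this exceeds $d+c$, so R-STHOSVD has a strictly better worst case than R-HOSVD, although (1.1) gives them the same bound. Since $pc\le2r$, the gap $\nu$ in the introduction is at most $\min\{1,2r/k^{d-1}\}$ for $d,r\ge3$. Theorem 4.3 bounds every moment of order below $(p+1)/2$, and this range cannot be extended.

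**Remark 5.3.** The same tensors show that Theorems 3.1 and 3.2 are sharp for a common value of $\epsilon$. In the setting of Lemma 5.1, consider the solver that returns $\cos\vartheta\,e_1+\sin\vartheta\,e_{r+1},e_2,\dots,e_r$. Its excess is $(D_{11}^2-1/N)\sin^2\vartheta$. Choose $\vartheta$ so that this equals $\epsilon\,\tau_{2r}(M)$. The three limits of the lemma then hold with $\zeta=\epsilon(1-r/N)_+$.

On the superdiagonal tensor, the proof above gives the factor $1+d\epsilon$ for HOSVD as $N\to\infty$. On the tensor with near ties, take $m=d\ge3$ and $k=r-\lceil r^{1/(d-1)}\rceil$, and use exact SVDs in the modes $j<d$. This gives the factor $d+\epsilon$ for both algorithms as $r\to\infty$. For $d\ge3$, no smaller constants depending only on $d$ and $\epsilon$ are therefore possible.

## 6. Conclusion

Tracking the discarded part of the optimal residual shows that inexact SVDs cost STHOSVD a single additive term in its approximation factor. The same is true of HOSVD when $\epsilon\le1$. The argument applies to general solvers and sketches, and it yields the classical factor $\sqrt d$ deterministically in $O(rI^d)$ operations. For the Gaussian algorithms of [16], we obtained smaller expectation bounds under the same hypotheses, together with bounds on the distribution of the error.

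Two questions remain open. We have not closed the additive gap $\nu$ for fixed $d$, $r$ and $p$. We have also not identified the exact worst-case error distribution: our comparison laws give the correct range of finite moments, but we do not claim that they are attained.
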